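\documentclass[1p]{elsarticle}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}{Remark}
\def\bbp{\mathbb{P}}
\def\bbe{\mathbb{E}}
\def\bbz{\mathbb{Z}}
\def\bbn{\mathbb{N}}
\def\Var{\operatorname{Var}}
\def\Leb{\operatorname{Leb}}
\def\arcosh{\operatorname{arcosh}}

\begin{document}

\begin{frontmatter}

\title{Nonparametric Estimation of the Service Time Distribution in Infinite-Server Queues below the Time Resolution of the Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The service time distribution $G$ of an infinite-server queue is to be estimated from unmatched arrival and departure totals which are recorded once per period. We show that the length of the period need not limit the resolution at which $G$ can be recovered. In the discrete-time $GI/G/\infty$ queue with periods of $m$ slots, the totals determine every $G$ if and only if the logarithm of the arrival generating function is not a polynomial of degree less than $m$. An explicit estimator is then asymptotically normal wherever $G$ is strictly increasing. Its worst-case rate $n^{-1/(2m)}$ is optimal if the arrivals have $m$ moments. For compound Poisson arrivals in continuous time, periods of fixed length suffice if and only if the batch size is unbounded. We find the exact asymptotic minimax risk for exponential batch tails and the minimax rate for polynomial tails. No assumption is made on $G$.
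\end{abstract}

\end{frontmatter}

\section{Introduction and Statement of the Problem}

In many service systems the only records are the readings of two counters, one at the entrance and one at the exit. Brown \cite{brown} showed that the service time distribution $G$ of an $M/G/\infty$ queue can be estimated from such records, although no departure can be matched to its arrival. His method was generalized in \cite{bnw} and carried over to discrete time and batch arrivals in \cite{ew}. Schweer and Wichelhaus \cite{sw} studied the limit distribution of the resulting estimator in the discrete-time $GI/G/\infty$ queue. Estimators with explicit risk bounds were given in \cite{gold18} for arrival and departure epochs, and in \cite{gold16} for the queue length on a grid. For further observation schemes we refer to \cite{bp,ps} and the survey \cite{ant}.

In this literature, $G$ is estimated on the time scale of the data. Either the epochs are exact, or each slot of a discrete-time model is observed, or a continuous $G$ is approached by refining a grid. For instance, \cite{sw} proposes to treat the $M/G/\infty$ queue by counting over intervals of length $h$ and taking $h$ small. Often, however, the observer cannot choose $h$. In this paper we ask what can be learned when it is fixed. \emph{Do weekly totals of arrivals and departures determine the distribution of the service time in days? Can they determine a continuous service time distribution?}

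For Poisson arrivals the answer is no, since only the averages of $G$ over whole periods can be recovered. It turns out that this case is exceptional. We consider two stationary models with i.i.d.\ service times, independent of the arrivals.

\medskip
\noindent\textbf{Model D} is the discrete-time queue of \cite{sw}. The numbers of arrivals in the slots $s\in\bbz$ are i.i.d., with finite variance and generating function $\varphi$, where $c:=\varphi(0)\in(0,1)$. The distribution function (cdf) $G$ is any cdf on $\bbn=\{1,2,\dots\}$, and a customer who arrives in slot $s$ with service time $S$ departs in slot $s+S$. Period $t$ consists of the slots $mt-m+1,\dots,mt$, where $m\ge2$.

\medskip
\noindent\textbf{Model C} is the continuous-time queue $M^X/G/\infty$. Batches of $N$ customers arrive in independent Poisson processes with rates $\lambda_N$, $N\in\bbn$, where $0<\sum_N N^2\lambda_N<\infty$. Here $G$ is any cdf on $[0,\infty)$, and period $t$ is the interval $(t-1,t]$.

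\medskip
In both models we observe only the numbers $A(t)$ of arrivals and $D(t)$ of departures in the periods $t=1,\dots,n$. Our main results are as follows. All suprema are over all cdfs $G$ allowed in the model, and all infima are over all estimators.

\begin{Theorem}\label{ThmD}
Consider Model D.
\begin{enumerate}
\item[a)] Let $\log\varphi$ be a polynomial of degree less than $m$. Then for each $x\ge m$ there are two cdfs which differ at $x$ and give the same law to $(A(t),D(t))_{t\in\bbz}$.
\item[b)] In all other cases this law determines $G$. The estimator $\widehat G_n$ of Section \ref{SecD}, which does not depend on $\varphi$, satisfies
\[
\sup_G\bbe\,|\widehat G_n(x)-G(x)|=O\big(n^{-1/(2m)}\big)\quad\text{for each }x\in\bbn .
\]
On every finite set of points $x$ with $G(x-1)<G(x)<G(x+1)$, the variables $\sqrt n\,(\widehat G_n(x)-G(x))$ converge jointly in distribution to a centered Gaussian vector.
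\item[c)] If $\bbe[A(0)^m]<\infty$ and $x\ge m$, then
\[
\liminf_{n\to\infty}\ n^{1/(2m)}\inf_{\widetilde G_n}\sup_G\bbe\,|\widetilde G_n(x)-G(x)|>0 .
\]
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{ThmC}
Consider Model C with given rates $(\lambda_N)$, fix an integer $k\ge0$, and let
\[
R_n:=\inf_{\widetilde G_n}\sup_G\bbe\int_k^{k+1}|\widetilde G_n(x)-G(x)|\,dx .
\]
\begin{enumerate}
\item[a)] $R_n\to0$ if and only if the batch size is unbounded. If the largest batch size is $K$, then
\[
(1-\epsilon_K)\frac{\pi}{4K}\le\liminf_{n\to\infty}R_n\le\limsup_{n\to\infty}R_n\le\frac{\pi}{4(K+1)},
\]
where $\epsilon_K<1$ depends only on $K$ and tends to $0$ as $K\to\infty$.
\item[b)] If $\lambda_N^{1/N}\to q\in(0,1)$, then
\[
R_n\sim\frac{\pi\,\arcosh(q^{-1/2})}{2\log n}.
\]
\item[c)] If $\sum_{N\ge x}\lambda_N\asymp x^{-\beta}$ as $x\to\infty$, where $\beta>2$, then $R_n\asymp n^{-1/(2\beta+1)}$.
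\end{enumerate}
\end{Theorem}

We briefly discuss the assumptions. If $\log\varphi$ is a polynomial, then $\varphi$ is entire and has no zeros. Hence Bernoulli, binomial, geometric and negative binomial arrivals fall under Theorem \ref{ThmD} b) for every $m$. For $m=2$ the Poisson law is the only exception. Theorem \ref{ThmC} b) covers negative binomial counts, for which $\lambda_N$ is proportional to $q^N/N$. The lower bounds remain valid, with the same proofs, if the observer is told the arrival period and the departure period of each customer. Thus the absence of a matching affects neither the rates nor the constant in Theorem \ref{ThmC} b). Our losses are local. The rates carry over to any bounded range of $x$, but we make no claim of uniformity over the half-line.

The mechanism is easily seen for $m=2$ and Bernoulli arrivals. A period with two arrivals has one in each slot. The number of these two customers who have left $k$ periods later is a sum of Bernoulli variables with means $G(2k)$ and $G(2k+1)$. Its law reveals the two values, and monotonicity tells us which is which. In general, we show that the logarithm of an observable generating function contains a binomial mixture, whose mixing law is the distribution of the values of $G$ within one period.

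Several ideas have antecedents outside queueing theory. That non-Gaussian innovations can undo temporal aggregation is known for vector autoregressions \cite{gong}. Taking the logarithm of an empirical law is the decompounding method of \cite{bg}. Recovering $m$ equally weighted atoms from moments through symmetric polynomials, at the rate $n^{-1/(2m)}$, appears in \cite{hmlm} for convolution models. Binomial mixtures with a fixed number $K$ of trials were studied in \cite{tkv,vkvk}. These papers obtain the order $1/K$ in Wasserstein distance, and we follow \cite{vkvk} in expanding Chebyshev polynomials in the Bernstein basis. Smooth mixing densities are treated in \cite{lk}, and numbers of trials chosen by design in \cite{rep}. In our problem the mixture is not sampled directly, the observations are dependent, and the exact constant requires sharper coefficient bounds than those of \cite{vkvk}.

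The paper is organized as follows. Section \ref{SecPre} contains the basic identity, together with a variance bound and a central limit theorem which hold for all $G$. Theorems \ref{ThmD} and \ref{ThmC} are proved in Sections \ref{SecD} and \ref{SecC}. In Section \ref{SecFour} we show that for many individual distributions, batches of four customers already suffice for identification.

\section{Preliminaries}\label{SecPre}

\subsection{The Model/Notation}

To treat both models at once, we put $m=1$ in Model C. In Model D we let $\lambda_N$, $N\in\bbn$, be the coefficient of $z^N$ in $m\log\varphi(z)$; it may be negative. In both models $\lambda_N$ is then the coefficient of $z^N$ in $\log\bbe[z^{A(0)}]$.

Let $U$ be uniform on $\{0,\dots,m-1\}$ in Model D and on $[0,1)$ in Model C. A customer who arrives at $mt-u$, with $u$ in the range of $U$, has left by the end of period $t+k$ with probability $G(km+u)$. We fix an integer $k\ge0$ and define
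\[
\mu_k:=\text{the law of }G(km+U),\qquad W(t):=D(t)+\dots+D(t+k).
\]
Since $G$ is nondecreasing and right-continuous, $\mu_k$ determines $G$ on $[km,km+m)$. For $a,l\ge0$ let
\[
H(a,l):=\bbp(A(0)=a,\,W(0)=l),\qquad
\widehat H_n(a,l):=\frac1{n-k}\sum_{t=1}^{n-k}\mathbf 1_{\{A(t)=a,\,W(t)=l\}} .
\]
We identify an array $f$ with the formal power series $\sum f(a,l)z^aw^l$. Products, inverses and logarithms are understood in this sense, and we put $\Lambda:=\log H$ and $\widehat\Lambda_n:=\log\widehat H_n$. An estimator which is undefined, for example because $\widehat H_n(0,0)=0$, is set to $0$.

We write $b_{N,l}(p):=\binom Nl p^l(1-p)^{N-l}$, and $T_j$ is the Chebyshev polynomial with $T_j(\cos\theta)=\cos j\theta$. Let $\xi(t)$ list the positions within the period and the service times of all customers arriving in period $t$. The $\xi(t)$ are i.i.d., and $\mathcal F_s:=\sigma(\xi(t);t\le s)$. Constants $C$ may change from line to line. They may depend on the arrival law, on $m$ and $k$, and on fixed auxiliary parameters, but never on $G$ or $n$. Throughout, $n$ is sufficiently large.

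\subsection{Preliminary Results}

The first lemma links the observable law $H$ to $\mu_k$. It takes the place of Brown's identity in \cite{brown,sw}.

\begin{Lemma}\label{LemKey}
We have $H(0,0)\ge1/C$ and
\begin{equation}\label{eqKey}
\Lambda(N,l)=\lambda_N\int b_{N,l}\,d\mu_k,\qquad N\ge1,\quad 0\le l\le N .
\end{equation}
In Model C we also have $|H^{-1}|\le CH$ coefficientwise, $\bbe[W(0)^2]\le C$, and $\bbe[\rho^{W(0)}]\le(\bbe[\rho^{A(0)}])^{k+1}$ for $\rho\ge1$.
\end{Lemma}

\begin{proof}
Let $\kappa(s)$ be the probability that a customer arriving at $s$ is counted in $W(0)$. In Model D, $\sum_s\kappa(s)=m(k+1)$, and the derivative of $\log\varphi$ on $[0,1]$ is at most $\varphi'(1)/c$. Thus
\[
H(0,0)\ge c^m\prod_s\varphi(1-\kappa(s))\ge c^me^{-m(k+1)\varphi'(1)/c}.
\]
In Model C, $\int\kappa(s)\,ds=k+1$, and $(A(0),W(0))$ is compound Poisson. So $H=e^{-|\nu|}\exp(\nu)$ for a nonnegative array $\nu$ of total mass $|\nu|\le\bbe[A(0)+W(0)]=(k+2)\bbe[A(0)]$. This bounds $H(0,0)$ from below, and $H^{-1}=e^{|\nu|}\exp(-\nu)$ gives $|H^{-1}|\le e^{2|\nu|}H$. Further, Campbell's formulas and convexity yield $\Var(W(0))\le(k+1)\sum_NN^2\lambda_N$ and
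\[
\log\bbe[\rho^{W(0)}]=\sum_N\lambda_N\int\big((1+\kappa(s)(\rho-1))^N-1\big)ds\le(k+1)\sum_N\lambda_N(\rho^N-1).
\]

To prove \eqref{eqKey}, write $W(0)=X+X'$, where $X$ counts the customers who arrived in period $0$. In Model D, with $p_r:=G(km+r)$,
\[
\bbe[z^{A(0)}w^X]=\prod_{r=0}^{m-1}\varphi\big(z(1-p_r+p_rw)\big).
\]
From this formula, and from Campbell's formula in Model C, we get
\begin{equation}\label{eqPGF}
\log\bbe[z^{A(0)}w^X]=\log\bbp(A(0)=0)+\sum_{N\ge1}\lambda_Nz^N\int(1-p+pw)^N\mu_k(dp).
\end{equation}
The variable $X'$ is independent of $(A(0),X)$. Therefore $\Lambda$ is the sum of \eqref{eqPGF} and $\log\bbe[w^{X'}]$, and the latter series does not contain $z$.
\end{proof}

The next lemma uses the standard technique of coupling and martingale approximation (cf.\ \cite{wu}). No condition on $G$ is needed, because a customer affects only $k+1$ of the variables $W(t)$, however long the service takes.

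\begin{Lemma}\label{LemVar}
Let $|f(a,l)|\le\bar f(a)$ for all $a,l$, where $\bbe[\bar f(A(0))^2]<\infty$. Put $f_t:=f(A(t),W(t))$ and $\Sigma_n:=\sum_{t=1}^n(f_t-\bbe f_t)$. Then
\[
\bbe[\Sigma_n^2]\le Cn\,\bbe[\bar f(A(0))^2],
\]
with $C$ independent of $f$. Any finite number of such sums, possibly with different $f$ and $k$, are jointly asymptotically normal after division by $\sqrt n$.
\end{Lemma}

\begin{proof}
Replace $\xi(0)$ by an independent copy $\xi'(0)$, and mark the resulting variables by primes. We have $W(t)=W'(t)$ outside a set $I_0$ of at most $(k+1)(A(0)+A'(0))$ indices, and $I_0$ depends only on $\xi(0)$ and $\xi'(0)$. Hence
\[
\sum_{t\in\bbz}|f_t-f_t'|\le\bar f(A(0))+\bar f(A'(0))+2\sum_{t\in I_0\setminus\{0\}}\bar f(A(t)).
\]
By Minkowski's inequality, applied conditionally on $(\xi(0),\xi'(0))$, the second moment of the right side is at most $C\,\bbe[\bar f(A(0))^2]$.

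Let $M_{s,t}:=\bbe[f_t|\mathcal F_s]-\bbe[f_t|\mathcal F_{s-1}]$, so that $M_{0,t}=\bbe[f_t-f'_t|\mathcal F_0]$. With $M^*:=\sum_t|M_{0,t}|$ and $\delta_t:=\bbe[|M_{0,t}|M^*]$ we obtain
\[
\sum_t\delta_t=\bbe[(M^*)^2]\le C\,\bbe[\bar f(A(0))^2],\qquad
\bbe\Big[\Big(\sum_{t\in I}M_{s,t}\Big)^2\Big]\le\sum_{t\in I}\delta_{t-s}
\]
for all $I\subset\bbz$. Since $\bigcap_s\mathcal F_s$ is trivial, $\Sigma_n=\sum_{s\in\bbz}\sum_{t=1}^nM_{s,t}$ in $L^2$, and the terms for different $s$ are orthogonal. This gives $\bbe[\Sigma_n^2]\le n\sum_t\delta_t$.

The variables $M_s:=\sum_{t\in\bbz}M_{s,t}$ are stationary, ergodic and square integrable martingale differences. The same orthogonality gives
\[
\bbe\Big[\Big(\Sigma_n-\sum_{s=1}^nM_s\Big)^2\Big]\le2\sum_t\min(|t|,n)\,\delta_t=o(n).
\]
The central limit theorem for such martingale differences \cite{bill} and the Cram\'er--Wold device complete the proof.
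\end{proof}

Fix $N_0\in\bbn$ and let $\eta_n:=\max_{a,l\le N_0}|\widehat H_n(a,l)-H(a,l)|$. For $1\le N\le N_0$ and $l\le N$, the coefficient $\Lambda(N,l)$ is a fixed polynomial in the ratios $H(a,l')/H(0,0)$ with $a,l'\le N_0$. For these $N$ and $l$, the two lemmas give
\begin{equation}\label{eqEta}
\bbe[\eta_n^2]\le\frac Cn,\qquad|\widehat\Lambda_n(N,l)-\Lambda(N,l)|\le C\eta_n\quad\text{if }\eta_n\le\tfrac12H(0,0).
\end{equation}

For the lower bounds we use Le Cam's inequality \cite[Chapter 2]{tsy}. If two parameters are at distance $\Delta$ in the loss, and the laws of the data are at total variation distance $V$, then the minimax risk is at least $\Delta(1-V)/2$.

\section{Proof of the Theorem in Discrete Time}\label{SecD}

\subsection{The Estimator and its Asymptotic Normality}

Let $p_r:=G(km+r)$ for $0\le r<m$. Suppose that $\lambda_N\ne0$ for some $N\ge m$. By \eqref{eqKey} and the formula for the factorial moments of the binomial law,
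\begin{equation}\label{eqPower}
\lambda_N=\sum_{l=0}^N\Lambda(N,l),\qquad
\sum_{r=0}^{m-1}p_r^{\,j}=\frac m{\lambda_N}\sum_{l=0}^N\frac{\binom lj}{\binom Nj}\,\Lambda(N,l),\quad j=1,\dots,m .
\end{equation}
By Newton's identities, these power sums determine $\Pi(z):=\prod_r(z-p_r)$. This leads to the following estimator.
\begin{enumerate}
\item Put $\widehat\lambda_N:=\sum_{l\le N}\widehat\Lambda_n(N,l)$, and choose the least $N\in\{m,\dots,n\}$ with $|\widehat\lambda_N|>n^{-1/4}$.
\item Insert $\widehat\lambda_N$ and $\widehat\Lambda_n$ in \eqref{eqPower}. Let $\widehat\Pi$ be the monic polynomial of degree $m$ whose complex zeros have the resulting power sums.
\item Sort the real parts of these zeros increasingly and project them onto $[0,1]$. Call the results $\widehat G_n(km),\dots,\widehat G_n(km+m-1)$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{ThmD} b)]
Let $N_0$ be the least $N\ge m$ with $\lambda_N\neq0$. Let $\Omega_n:=\{\eta_n\le n^{-1/4}/C_0\}$, with $C_0$ large. By \eqref{eqEta}, $\bbp(\Omega_n^c)\le Cn^{-1/2}$. On $\Omega_n$ the first step chooses $N_0$, and $|\widehat\Pi(z)-\Pi(z)|\le C_1\eta_n$ for $|z|\le2$.

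If $\eta_n>0$, consider on $\Omega_n$ the union of the open discs of radius $\delta:=(2C_1\eta_n)^{1/m}<1$ around the $p_r$. On its boundary, $|\Pi|\ge\delta^m>|\widehat\Pi-\Pi|$. By Rouch\'e's theorem, each component contains equally many zeros of $\Pi$ and $\widehat\Pi$. The components project onto disjoint real intervals of length at most $2m\delta$. Hence $|\widehat G_n(km+r)-p_r|\le2m\delta$ for all $r$, and this also holds if $\eta_n=0$. It follows that
\[
\bbe|\widehat G_n(km+r)-p_r|\le C\,\bbe[\eta_n^{1/m}]+Cn^{-1/2}\le Cn^{-1/(2m)}.
\]
In particular, $G$ is identified.

Now let $x=km+r$ satisfy $G(x-1)<G(x)<G(x+1)$. Then $p_r\in(0,1)$ is a simple zero of $\Pi$. By the implicit function theorem, with probability tending to one, $\widehat G_n(x)$ equals a fixed function of $(\widehat H_n(a,l))_{a,l\le N_0}$. This function is smooth near $(H(a,l))_{a,l\le N_0}$ and has the value $G(x)$ there. Lemma \ref{LemVar} and the delta method give joint asymptotic normality.
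\end{proof}

\subsection{Non-Identifiability and the Lower Bound}

\begin{proof}[Proof of Theorem \ref{ThmD} a) and c)]
Let $y_0<\dots<y_{m-1}$ be the zeros of $T_m$, and $y_0'<\dots<y_{m-1}'$ those of $T_m-\frac12$. They lie in $[-1,1]$, we have $\sum_ry_r=0$, and $y_r\ne y'_r$ for all $r$. As the two polynomials differ only in the constant term, every symmetric polynomial of degree less than $m$ has the same value at $y$ and $y'$.

Let $k:=\lfloor x/m\rfloor\ge1$ and $0<\epsilon\le\frac12$. Define $G$ to be $0$ below $km$, to be $1$ from $km+m$ on, and $G(km+r):=(1+\epsilon y_r)/2$ in between. Define $G'$ likewise with $y'$. Then $|G(x)-G'(x)|\ge\epsilon/C$. Under both cdfs, a customer of period $t$ departs either in period $t+k$ (``early'') or in period $t+k+1$. Let $X(t)$ be the number of early customers of period $t$. The data are a function of the i.i.d.\ pairs $(A(t),X(t))$, $-k\le t\le n$.

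If $\lambda_N=0$ for all $N\ge m$, then \eqref{eqPGF} shows that these pairs have the same law under $G$ and $G'$. This proves a).

For c), note that the $m$ slot counts of a period are exchangeable. The law of $(A(0),X(0))$ is therefore unchanged if the $y_r$ are permuted by an independent uniform permutation $\sigma$. Condition on the slot counts and let $N$ be their sum. Let customer $l$ arrive in slot $-r(l)$, and put $\omega_l=1$ if this customer is early and $\omega_l=-1$ otherwise. With respect to the uniform law on $\{-1,1\}^N$, the vector $\omega$ has the density
\[
f(\omega)=\bbe_\sigma\prod_{l=1}^N\big(1+\epsilon\,y_{\sigma(r(l))}\,\omega_l\big).
\]
Define $f'$ likewise with $y'$. The coefficient of $\prod_{l\in I}\omega_l$ in $f$ is $\epsilon^{|I|}$ times a symmetric polynomial in $y$ of degree $|I|$, and the latter is at most $1$ in modulus. Hence, if $N\epsilon^2\le1$, Parseval's identity gives
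\[
\int(f-f')^2\le4\sum_{j\ge m}\binom Nj\epsilon^{2j}\le4e\,(N\epsilon^2)^m .
\]
Jensen's inequality, the bound $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$, and $\sum_ry_r=0$ give $f\ge e^{-N\epsilon^2}$. Consequently
\[
\int\big(\sqrt f-\sqrt{f'}\big)^2\le4e^2(N\epsilon^2)^m,
\]
and this is trivially true for $N\epsilon^2>1$ as well. We average over the slot counts and use subadditivity over the periods. The squared Hellinger distance between the two laws of the data is then at most $Cn\,\bbe[A(0)^m]\,\epsilon^{2m}$. If $\epsilon$ is a small multiple of $n^{-1/(2m)}$, the total variation distance is at most $\frac12$, and Le Cam's inequality proves c).
\end{proof}

\section{Proof of the Theorem in Continuous Time}\label{SecC}

\subsection{Chebyshev Moments}

We estimate $G$ on $[k,k+1)$ through the numbers $\gamma_j:=\int T_j(1-2p)\,\mu_k(dp)$.

\begin{Lemma}\label{LemRec}
From any real numbers $\widehat\gamma_1,\dots,\widehat\gamma_J$ one can construct a nondecreasing function $\widehat G:[k,k+1)\to[0,1]$ such that, for every $G$,
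\[
\int_k^{k+1}|\widehat G-G|\le\frac{\pi}{4(J+1)}+\Big(\sum_{j=1}^J\frac{(\widehat\gamma_j-\gamma_j)^2}{j^2}\Big)^{1/2}.
\]
\end{Lemma}

\begin{proof}
Let $s$ be the $2\pi$-periodic function with $s(\theta)=(\pi-\theta)/2$ on $(0,2\pi)$. Put
\[
\alpha_j:=\frac{\pi}{2(J+1)}\cot\frac{j\pi}{2(J+1)}\in\Big(0,\frac1j\Big],\qquad s_J(\theta):=\sum_{j=1}^J\alpha_j\sin j\theta .
\]
By Favard's theorem \cite[Chapter 7]{dl}, $\int_{-\pi}^\pi|s-s_J|=\pi^2/(2(J+1))$.

Let $F$ be the cdf of $\mu_k$, and let $\Theta\in[0,\pi]$ be such that $\sin^2(\Theta/2)$ has law $\mu_k$. Then $\gamma_j=\bbe\cos j\Theta$. For almost all $\theta\in(0,\pi)$,
\[
\pi\mathbf 1_{\{\Theta\le\theta\}}=\theta+s(\theta-\Theta)+s(\theta+\Theta).
\]
Replace $s$ by $s_J$ and take expectations. Since $|s-s_J|$ is even, we obtain
\[
\int_0^\pi\Big|F(\sin^2\tfrac\theta2)-\frac\theta\pi-\frac2\pi\sum_{j=1}^J\alpha_j\gamma_j\sin j\theta\Big|\,d\theta\le\frac{\pi}{2(J+1)} .
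\]
Define $\widehat F(\sin^2\frac\theta2):=\frac\theta\pi+\frac2\pi\sum_j\alpha_j\widehat\gamma_j\sin j\theta$. For $p=\sin^2\frac\theta2$ we have $dp\le\frac12d\theta$. By the Cauchy--Schwarz inequality and the orthogonality of the sines, $\int_0^1|\widehat F-F|\,dp$ is at most the asserted bound.

Finally put $\widehat G(k+u):=\Leb\{p\in[0,1]:\widehat F(p)\le u\}$. The same formula with $F$ gives $G(k+u)$ for almost all $u$. By Fubini's theorem, $\int_k^{k+1}|\widehat G-G|\le\int_0^1|\widehat F-F|$.
\end{proof}

For $N\ge j$ define $\chi_j(N,l)$ by $T_j(1-2p)=\sum_{l=0}^N\chi_j(N,l)\,b_{N,l}(p)$. Let $\mathcal N_j$ be a finite set of integers $N\ge j$ with $\lambda(\mathcal N_j):=\sum_{N\in\mathcal N_j}\lambda_N>0$. We put
\begin{equation}\label{eqGamma}
\widehat\gamma_j:=\frac1{\lambda(\mathcal N_j)}\sum_{N\in\mathcal N_j}\sum_{l=0}^N\chi_j(N,l)\,\widehat\Lambda_n(N,l).
\end{equation}
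By \eqref{eqKey}, the same formula with $\Lambda$ gives $\gamma_j$. Our estimator is obtained from \eqref{eqGamma} by Lemma \ref{LemRec}, and its loss never exceeds $1$. Large batches are rare, but their coefficients $\chi_j(N,l)$ are small. The next lemma lets us balance these two effects.

\begin{Lemma}\label{LemCoef}
For $N\ge j\ge1$ and $0\le l\le N$,
\[
|\chi_j(N,l)|\le\sqrt{2N}\,\sup_{v\ge0}\frac{e^{jv}}{(\cosh v)^N}.
\]
If $N\ge2j^2$, then $|\chi_j(N,l)|\le6$.
\end{Lemma}

\begin{proof}
For $l\in\{0,N\}$ the coefficient is $\pm1$. Otherwise put $x:=l/N$ and $V:=Nx(1-x)$. For $|\theta|<\pi$ let $\zeta:=1-x+xe^{i\theta}$ and $p:=xe^{i\theta}/\zeta$. Then
\[
\zeta^NT_j(1-2p)=\sum_{r=0}^N\chi_j(N,r)\,b_{N,r}(x)\,e^{ir\theta}.
\]
Define $v=v(\theta)\ge0$ by $\cosh v=|p|+|1-p|=1/|\zeta|$. The point $1-2p$ lies on the ellipse $\{\cos(\vartheta+iv):\vartheta\in\mathbb R\}$, so $|T_j(1-2p)|\le e^{jv}$. We use Fourier inversion and the standard bound $b_{N,l}(x)\ge(8V)^{-1/2}$ \cite[Lemma 17.5.1]{ct} to obtain
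\[
|\chi_j(N,l)|\le\frac{\sqrt{8V}}{2\pi}\int_{-\pi}^\pi e^{jv}|\zeta|^N\,d\theta .
\]
As $8V\le2N$, the first assertion follows.

Integrating $\tanh(jv)\le j\tanh v$ gives $\cosh(jv)\le(\cosh v)^{j^2}$. For $N\ge2j^2$ we thus have $e^{jv}|\zeta|^{N/2}\le2$. Moreover,
\begin{equation}\label{eqZeta}
|1-x+xe^{i\theta}|^2=1-4x(1-x)\sin^2\tfrac\theta2\le e^{-4x(1-x)\theta^2/\pi^2},
\end{equation}
so that $|\zeta|^{N/2}\le e^{-V\theta^2/\pi^2}$. The Gaussian integral yields $|\chi_j(N,l)|\le\sqrt{8\pi}<6$.
\end{proof}

\subsection{The Upper Bounds}

For a), fix $N$ with $\lambda_N>0$, and take $J=N$ and $\mathcal N_j=\{N\}$. By \eqref{eqEta}, $\widehat\gamma_j\to\gamma_j$ in probability, uniformly in $G$. Hence $\limsup R_n\le\pi/(4(N+1))$. If the batch size is unbounded, this gives $R_n\to0$.

For b) and c) we let $J$ grow with $n$. For $\rho\ge1$, the norm $\|f\|_\rho:=\sum_{a,l}\rho^a|f(a,l)|$ is submultiplicative. With $\Gamma:=(\widehat H_n-H)H^{-1}$ we have $\widehat H_n=H(1+\Gamma)$, and therefore
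\begin{equation}\label{eqLog}
\widehat\Lambda_n-\Lambda=\sum_{r\ge1}\frac{(-1)^{r-1}}r\,\Gamma^r\qquad\text{if }\|\Gamma\|_\rho<1 .
\end{equation}
We abbreviate $A:=A(0)$ and $W:=W(0)$. By Lemma \ref{LemKey}, $\|\Gamma\|_\rho\le C\,\bbe[\rho^A]\,\|\widehat H_n-H\|_\rho$. By Lemma \ref{LemVar},
\begin{equation}\label{eqCell}
\Var\big(\widehat H_n(a,l)\big)\le C\,\bbp(A=a)/n\qquad\text{for all }a,l .
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem \ref{ThmC} b)]
Let $\tau:=\arcosh(q^{-1/2})$ and $1<\rho<q^{-1/2}$. Since $\bbe[z^A]<\infty$ for $0<z<1/q$, the series $\sum_a\rho^a\,\bbp(A=a)^{1/2}$ converges. We use \eqref{eqCell} for $l\le L$, and the Cauchy--Schwarz inequality with Lemma \ref{LemKey} for $l>L$. This gives
\[
\bbe\|\widehat H_n-H\|_\rho\le\frac{CL}{\sqrt n}+2\,\bbe[\rho^A\mathbf 1_{\{W>L\}}]\le\frac{CL}{\sqrt n}+C\rho^{-L/2}.
\]
With $L=\lceil\log n/\log\rho\rceil$ we obtain $\bbe\|\Gamma\|_\rho\le Cn^{-1/2}\log n$.

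Fix $\epsilon\in(0,1)$, and take
\[
J:=\Big\lfloor\frac{(1-\epsilon)\log n}{2\tau}\Big\rfloor,\qquad N:=\lceil J\coth\tau\rceil,\qquad\mathcal N_j:=\{N\}.
\]
The concave function $v\mapsto v-\coth\tau\,\log\cosh v$ has its maximum at $v=\tau$. So Lemma \ref{LemCoef} gives $|\chi_j(N,l)|\le\sqrt{2N}\,e^{J\tau}q^{(N-1)/2}$ for all $j\le J$. We have $\lambda_N=q^{N+o(N)}$ and $N\asymp\log n$. On the event $\|\Gamma\|_\rho\le\frac12$, \eqref{eqLog} now yields
\[
|\widehat\gamma_j-\gamma_j|\le\frac{\sqrt{2N}\,e^{J\tau}q^{(N-1)/2}}{\lambda_N\,\rho^N}\cdot2\|\Gamma\|_\rho
\le n^{(1-\epsilon)/2+o(1)}\,(\rho\sqrt q)^{-N}\,\|\Gamma\|_\rho .
\]
Choose $\rho$ so close to $q^{-1/2}$ that $(\rho\sqrt q)^{-N}\le n^{\epsilon/4}$ for large $n$. The complementary event has probability at most $Cn^{-1/2}\log n$. By Lemma \ref{LemRec},
\[
R_n\le\frac{\pi}{4(J+1)}+n^{-\epsilon/4+o(1)} .
\]
Letting $\epsilon\to0$ gives $\limsup R_n\log n\le\pi\tau/2$.
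\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{ThmC} c)]
Take $\mathcal N_j:=\{N:2j^2\le N\le C_0j^2\}$, with $C_0$ so large that $\lambda(\mathcal N_j)\ge j^{-2\beta}/C$ for all $j$. Let $h_j(N,l):=\chi_j(N,l)$ for $N\in\mathcal N_j$ and $l\le N$, and let $h_j:=0$ elsewhere. With $\langle f,g\rangle:=\sum f(a,l)g(a,l)$, Lemma \ref{LemCoef} gives
\[
|\widehat\gamma_j-\gamma_j|\le Cj^{2\beta}\,|\langle h_j,\widehat\Lambda_n-\Lambda\rangle|,\qquad|h_j(a,l)|\le6\cdot\mathbf 1_{\{a\ge2j^2\}} .
\]
Let $A'$ be an independent copy of $A$. If $r$ batches contain at least $x$ customers, then one of them contains at least $x/r$. Since the number of batches is Poisson, it follows that
\begin{equation}\label{eqTail}
\bbp(A+A'\ge x)\le Cx^{-\beta}\qquad\text{for all }x>0 .
\end{equation}
We treat the expansion \eqref{eqLog} in three steps.

\medskip\noindent\textbf{Step 1:} The series converges with high probability. As $\bbe[A^2]<\infty$, we have $\sum_a\bbp(A=a)^{1/2}<\infty$. We use \eqref{eqCell} for $l\le L$, and apply Lemma \ref{LemVar} to $f=\mathbf 1_{\{l>L\}}$. Together with Lemma \ref{LemKey}, this gives
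\[
\big(\bbe\|\Gamma\|_1^2\big)^{1/2}\le C\big(Ln^{-1/2}+\bbp(W>L)\big)\le C\big(Ln^{-1/2}+L^{-2}\big).
\]
For $L=\lceil n^{1/6}\rceil$ the bound is $Cn^{-1/3}$. Thus $\Omega_n:=\{\|\Gamma\|_1\le n^{-1/5}\}$ satisfies $\bbp(\Omega_n^c)\le Cn^{-4/15}$.

\medskip\noindent\textbf{Step 2:} The linear term is $\langle h_j,\Gamma\rangle=\langle f_j,\widehat H_n-H\rangle$, where
\[
f_j(a,l):=\sum_{a',l'}H^{-1}(a',l')\,h_j(a+a',l+l').
\]
By Lemma \ref{LemKey}, $|f_j(a,l)|\le C\,\bbp(a+A'\ge2j^2)$. Lemma \ref{LemVar} and \eqref{eqTail} give $\bbe[\langle h_j,\Gamma\rangle^2]\le Cj^{-2\beta}/n$.

\medskip\noindent\textbf{Step 3:} For the other terms put $[f]_x:=\sum_{a\ge x}\sum_l|f(a,l)|$. Then $[\Gamma^r]_x\le r\|\Gamma\|_1^{r-1}[\Gamma]_{x/r}$. Further, $\bbe|\Gamma|\le CH^2$ coefficientwise, so $\bbe[\Gamma]_x\le Cx^{-\beta}$ by \eqref{eqTail}. Hence
\[
\bbe\Big[\mathbf 1_{\Omega_n}\sum_{r\ge2}\frac{|\langle h_j,\Gamma^r\rangle|}r\Big]\le C\sum_{r\ge2}n^{-(r-1)/5}\,r^\beta j^{-2\beta}\le Cn^{-1/5}j^{-2\beta}.
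\]

We insert the three steps in Lemma \ref{LemRec}, bounding the Euclidean norm of the contributions from Step 3 by their sum. For $J\ge2$ we find
\[
R_n\le C\Big(\frac1J+\Big(\frac{J^{2\beta-1}}n\Big)^{1/2}+n^{-1/5}\log J\Big).
\]
Take $J=\lceil n^{1/(2\beta+1)}\rceil$. The last term is negligible because $\beta>2$.
\end{proof}

\subsection{The Lower Bounds}

For a probability measure $\mu$ on $[0,1]$, let $G_\mu$ be the cdf which is $0$ below $k$, is $1$ from $k+1$ on, and has $\mu_k=\mu$. On $[k,k+1)$ it is the shifted quantile function of $\mu$. Therefore $\int_k^{k+1}|G_\mu-G_\nu|$ equals the Wasserstein distance $d(\mu,\nu)$, which is also the $L^1$ distance between the cdfs of $\mu$ and $\nu$.

Under $G_\mu$, each customer departs either $k$ periods (``early'') or $k+1$ periods after arrival. Consider the numbers of batches in period $t$ with $N$ customers of whom $l$ are early. These are independent Poisson variables with means $\lambda_N\int b_{N,l}\,d\mu$, and those with $-k\le t\le n$ determine the data.

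If $\nu\ge\epsilon\Leb$, then $\int b_{N,l}\,d\nu\ge\epsilon/(N+1)$. The Kullback--Leibler divergence between Poisson laws with means $u$ and $u'$ is at most $(u-u')^2/u'$. The divergence between the laws of the data under $G_\mu$ and $G_\nu$ thus satisfies
\begin{equation}\label{eqKL}
\mathrm{KL}\le\frac{n+k+1}\epsilon\sum_N\lambda_N(N+1)\,Q_N,\qquad Q_N:=\sum_{l=0}^N\Big(\int b_{N,l}\,d(\mu-\nu)\Big)^2 .
\end{equation}
By Parseval's identity,
\begin{equation}\label{eqQ}
Q_N=\frac1{2\pi}\int_{-\pi}^\pi\Big|\int(1-p+pe^{i\theta})^N(\mu-\nu)(dp)\Big|^2d\theta .
\end{equation}

The next lemma is a dual form of the classical fact, due to Nikolskii, that Favard's constant is asymptotically sharp for algebraic polynomials. We give a direct construction.

\begin{Lemma}\label{LemPair}
For each $J\in\bbn$ there are distinct probability measures $\mu^J,\nu^J$ on $[0,1]$ with the same first $J$ moments, such that $\liminf_{J\to\infty}J\,d(\mu^J,\nu^J)\ge\pi/2$.
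\end{Lemma}

\begin{proof}
Let $M:=\lceil\sqrt J\rceil$ and $L:=J+2M+2$. Let $w(\theta)$ be the multiple of $\sin^{2M}\theta$ with mean $1$ over the circle. For $0\le r<2L$ put $\theta_r:=\pi r/L$, and place mass $w(\theta_r)/L$ at $\sin^2(\theta_r/2)$. The even $r$ define $\mu^J$ and the odd $r$ define $\nu^J$.

Averaging over $L$ equally spaced points is exact for trigonometric polynomials of degree less than $L$. So both measures have mass $1$ and the same first $J$ moments. The points for even and for odd $r$ are distinct and interlace. By Taylor's formula, the distance from $\sin^2(\theta_r/2)$ to its neighbours is at least $\frac\pi{2L}|\sin\theta_r|-\frac{\pi^2}{4L^2}$. We use $|\sin|\ge\sin^2$ and exactness once more to obtain
\[
d(\mu^J,\nu^J)\ge\int\operatorname{dist}(p,\operatorname{supp}\nu^J)\,\mu^J(dp)\ge\frac\pi{2L}\cdot\frac{2M+1}{2M+2}-\frac{\pi^2}{4L^2}.\qedhere
\]
\end{proof}

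\begin{proof}[Proof of the lower bounds in Theorem \ref{ThmC}]
a) If the largest batch size is $K$, then $\mu^K$ and $\nu^K$ give the same law to the data. Hence $R_n\ge d(\mu^K,\nu^K)/2>0$ for all $n$, and Lemma \ref{LemPair} gives the claim.

\medskip
b) Fix $\epsilon\in(0,1)$ and $0<v<\tau=\arcosh(q^{-1/2})$. Let $J:=\lceil(1+\epsilon)\log n/(2v)\rceil$ and
\[
\mu:=(1-\epsilon)\mu^J+\epsilon\Leb,\qquad\nu:=(1-\epsilon)\nu^J+\epsilon\Leb .
\]
On the complex ellipse $|p|+|1-p|\le\cosh v$, the polynomial $(1-p+pe^{i\theta})^N$ is bounded by $(\cosh v)^N$. By Bernstein's theorem \cite[Theorem 8.2]{tref}, it can be approximated on $[0,1]$ by a polynomial of degree $J$ with error at most $2(\cosh v)^Ne^{-Jv}/(e^v-1)$. Since $\mu-\nu$ annihilates polynomials of degree $J$, \eqref{eqKL} and \eqref{eqQ} give
\[
\mathrm{KL}\le Cn\,e^{-2Jv}\sum_N\lambda_N(N+1)(\cosh v)^{2N}\le Cn^{-\epsilon}.
\]
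The series converges because $q\cosh^2v<1$. By the inequalities of Pinsker and Le Cam,
\[
R_n\ge(1-o(1))\,\frac{1-\epsilon}2\,d(\mu^J,\nu^J)\ge(1-o(1))\,\frac{(1-\epsilon)\pi}{4J}.
\]
Letting $\epsilon\to0$ and $v\to\tau$ gives $\liminf R_n\log n\ge\pi\tau/2$.

\medskip
c) Fix an integer $M>\beta$. Let $\psi$ be the Legendre polynomial of degree $M$ on $[0,1)$, scaled so that $\sup|\psi|=\frac12$ and extended by zero. Let $r$ range over the integers with $[r/J,(r+1)/J]\subset[\frac14,\frac34]$. For signs $\omega_r=\pm1$, let $\mu_\omega$ have the density $1+\sum_r\omega_r\psi(Jp-r)\ge\frac12$. Changing $\omega_r$ alters the cdf only on the $r$th interval. So $d(\mu_\omega,\mu_{\omega'})$ is a constant multiple of $J^{-2}$ times the Hamming distance of $\omega$ and $\omega'$.

Let $\omega$ and $\omega'$ differ in one coordinate. The integrals in \eqref{eqKL} are then at most $1/(N+1)$ in modulus, and the sum of their moduli over $l$ is at most $1/J$. Hence $(N+1)Q_N\le1/J$. For $N<M$ we have $Q_N=0$. For $N\ge M$, Taylor's formula in $p$, the orthogonality of $\psi$ to lower degrees, and \eqref{eqZeta} bound the inner integral in \eqref{eqQ} by
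\[
CJ^{-M-1}(N|\theta|)^Me^{-N\theta^2/C}.
\]
This gives $(N+1)Q_N\le CJ^{-1}(N/J^2)^{M+1/2}$. As $M>\beta$, the two bounds together yield
\[
\mathrm{KL}\le\frac{Cn}J\sum_N\lambda_N\min(1,N/J^2)^M\le Cn\,J^{-2\beta-1}.
\]
Take $J=\lceil C_0n^{1/(2\beta+1)}\rceil$ with $C_0$ large, so that the total variation distance between neighbours is at most $\frac12$. There are at least $J/2-2$ coordinates. Assouad's lemma \cite[Theorem 2.12]{tsy} gives $R_n\ge J\cdot J^{-2}/C$, which completes the proof of Theorem \ref{ThmC}.
\end{proof}

\section{Identification from Small Batches}\label{SecFour}

Parts a) of Theorems \ref{ThmD} and \ref{ThmC} concern the worst $G$. If the shape of $G$ varies enough from one period to the next, much smaller batches suffice. Write $g_k(u):=G(km+u)$, and let $L^2(U)$ be the $L^2$ space of the law of $U$.

\begin{Theorem}\label{ThmFour}
In either model, let $\lambda_N\ne0$ for some $N\ge4$. If $1,g_0,g_1,\dots$ span a dense subspace of $L^2(U)$, then no other service time distribution gives the same law to $(A(t),D(t))_{t\in\bbz}$.
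\end{Theorem}

\begin{proof}
Put $g_{-1}:=0$. As in Lemma \ref{LemKey}, the coefficient of $z^N$ in $\log\bbe[z^{A(0)}\prod_{k=0}^Lw_k^{D(k)}]$ is
\[
\lambda_N\,\bbe\Big[\Big(1+\sum_{k=0}^L(w_k-1)\big(g_k(U)-g_{k-1}(U)\big)\Big)^N\Big].
\]
The law of the counts therefore determines all mixed moments of order at most four of the variables $g_k(U)$.

Suppose that $G'$ gives the same law. The linear map $\Phi$ with $\Phi1=1$ and $\Phi g_k=g_k'$ preserves second moments, so it extends to an isometry of $L^2(U)$ into itself. For $f,g,h$ in the span of $1,g_0,g_1,\dots$, equality of the moments up to order four gives
\[
\|\Phi f\,\Phi g-\Phi h\|=\|fg-h\| .
\]
Letting $h\to fg$ shows that $\Phi(fg)=\Phi f\,\Phi g$. Since $f$ and $\Phi f$ are bounded, this identity extends to all $g\in L^2(U)$. By induction, $\Phi(g_k^j)=(g_k')^j$ for all $j$. Taking inner products with $1=\Phi1$, we see that $g_k(U)$ and $g'_k(U)$ have the same moments. Hence $\mu_k=\mu_k'$ for all $k$, and $G=G'$.
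\end{proof}

\begin{Remark}
In Model C, Theorem \ref{ThmFour} applies to every Pareto law $1-G(x)=(1+x)^{-\alpha}$, $\alpha>0$. Indeed, let $f$ be orthogonal to $1$ and to all $g_k$. The function $z\mapsto\int_0^1f(u)(1+uz)^{-\alpha}du$ is analytic in the unit disc and vanishes at $\frac12,\frac13,\dots$. So all moments of $f$ vanish, and $f=0$.

The exponential law, in contrast, is never identified from batches of size at most $K$. For unit mean, say, $1-g_k(u)=e^{-k}f(u)$ with $f(u)=e^{-u}$. For cdfs of this form, the law of the counts depends only on the first $K$ moments of $f(U)$. These are unchanged if a small multiple of the Legendre polynomial of degree $K+1$ on $[e^{-1},1]$ is added to the density of $f(U)$. The corresponding decreasing function $f$ defines a different cdf with the same law of the counts.
\end{Remark}

\begin{thebibliography}{99}

\bibitem{ant} A. Asanjarani, Y. Nazarathy and P. Taylor. A survey of parameter and state estimation in queues. \emph{Queueing Syst.} 97 (2021), 39--80.

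\bibitem{bill} P. Billingsley. The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12 (1961), 788--792.

\bibitem{bp} N. H. Bingham and S. M. Pitts. Non-parametric estimation for the $M/G/\infty$ queue. \emph{Ann. Inst. Statist. Math.} 51 (1999), 71--97.

\bibitem{bnw} N. Blanghaps, Y. Nov and G. Weiss. Sojourn time estimation in an $M/G/\infty$ queue with partial information. \emph{J. Appl. Probab.} 50 (2013), 1044--1056.

\bibitem{brown} M. Brown. An $M/G/\infty$ estimation problem. \emph{Ann. Math. Statist.} 41 (1970), 651--654.

\bibitem{bg} B. Buchmann and R. Gr\"ubel. Decompounding: an estimation problem for Poisson random sums. \emph{Ann. Statist.} 31 (2003), 1054--1074.

\bibitem{ct} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{dl} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

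\bibitem{ew} D. Edelmann and C. Wichelhaus. Nonparametric inference for queueing networks of $Geom^X/G/\infty$ queues in discrete time. \emph{Adv. Appl. Probab.} 46 (2014), 790--811.

\bibitem{gold16} A. Goldenshluger. Nonparametric estimation of the service time distribution in the $M/G/\infty$ queue. \emph{Adv. Appl. Probab.} 48 (2016), 1117--1138.

\bibitem{gold18} A. Goldenshluger. The $M/G/\infty$ estimation problem revisited. \emph{Bernoulli} 24 (2018), 2531--2568.

\bibitem{gong} M. Gong, K. Zhang, B. Sch\"olkopf, C. Glymour and D. Tao. Causal discovery from temporally aggregated time series. In \emph{Proc. UAI}, 2017.

\bibitem{hmlm} S. Hundrieser, T. Manole, D. Litskevich and A. Munk. Local Poisson deconvolution for discrete signals. arXiv:2508.00824.

\bibitem{lk} J. Lee and E. H. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

\bibitem{ps} J. Pickands and R. A. Stine. Estimation for an $M/G/\infty$ queue with incomplete information. \emph{Biometrika} 84 (1997), 295--308.

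\bibitem{rep} Replication counts for estimating a distribution of means. Preprint, arXiv:2612.50815.

\bibitem{sw} S. Schweer and C. Wichelhaus. Nonparametric estimation of the service time distribution in the discrete-time $GI/G/\infty$ queue with partial information. \emph{Stochastic Process. Appl.} 125 (2015), 233--253. arXiv:1409.1386.

\bibitem{tkv} K. Tian, W. Kong and G. Valiant. Learning populations of parameters. In \emph{Adv. Neural Inf. Process. Syst.} 30, 2017.

\bibitem{tref} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.

\bibitem{tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{vkvk} R. K. Vinayak, W. Kong, G. Valiant and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. In \emph{Proc. ICML}, 2019. arXiv:1902.04553.

\bibitem{wu} W. B. Wu. Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102 (2005), 14150--14154.

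\end{thebibliography}

\end{document}
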